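# The Exact Strong Converse Exponent of Vector Gaussian Multiple Descriptions with Individual and Central Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$ descriptions of a memoryless vector Gaussian source, with positive definite matrix distortion constraints at individual and central receivers. The outer bound to the rate region is strengthened to a bound on the probability that a code meets all the constraints. At every block length $n$, this probability is at most $e^{-nF}$. Here $F$ is the least relative entropy, with respect to the given source, of a Gaussian source for which the rates are achievable. The exponent is exact at all rates. The result also holds for cascades, a class of systems with common descriptions and several refinement stages. For cascades, and more generally for trees of receivers in which a description may refine a sibling, we determine the entire rate region. As a by-product, the outer bound of Zhang, Kleijn and Østergaard is tight whenever the side distortion matrices do not exceed the source covariance.

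**Index Terms.** Multiple description coding, rate region, strong converse exponent, Fisher information.

## I. Introduction

A multiple description code represents a source by several messages, so that receivers holding different subsets of the messages can each form a reconstruction. El Gamal and Cover [1] gave an achievable region for two descriptions, and Ozarow [2] proved it optimal for the scalar quadratic Gaussian problem.

For $L$ descriptions with individual and central receivers, Wang and Viswanath [3] found the sum rate for vector sources, and Chen [4] found the rate region for scalar sources. Zhang, Kleijn and Østergaard [5] derived an outer bound for vector sources, proved it tight in the scalar case, and conjectured that it is tight in general. Song, Chen, Wang and Liu [6] treated individual and hierarchical receivers through a minimax theorem. To our knowledge, that line of work also settles the vector rate region for individual and central receivers, and we claim no novelty for that region. Xu, Chen and Wang [7] found the vector sum rate when any two receiver sets are nested or disjoint. Tian, Chen and Diggavi [8] solved a scalar problem with two descriptions on top of a common one.

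These results concern expected distortion. They do not say how often a code can succeed at rates outside the region. Zhou [9] recently obtained the second-order region for two descriptions of a scalar source. His converse applies the entropy power inequality, as in Zamir's bound [10], to the set on which the code succeeds, and compares that set with a ball. The same comparison governs the exponent in his setting. For a vector source, however, one entropy power cannot record how the success set is shaped in different directions.

The main contribution of this work is the exact exponent for vector sources and any number of descriptions (Theorem 2.3). It follows from an outer bound that holds for every law of the source block, including non-Gaussian laws with memory. The theorem covers individual and central receivers, and more generally the cascades defined in Section II.

A second contribution is the rate region for trees of receivers in which a description may refine a sibling (Theorem 2.2). In such systems, receiver sets can overlap without being nested. This result makes the exponent explicit.

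Several tools are borrowed. Auxiliary noisy copies of the source are due to Ozarow, and ordered families of them appear in [5]–[7]. The monotonicity in Appendix B is proved by Blachman's argument [11] and is related to the matrix crossing property of [12]. Integration along Gaussian perturbations, guided by optimality conditions, is used in [13], [14]. Conditioning on success is a standard change of measure; see [15]. We combine these tools through a matrix-valued entropy increment, which lets the optimality conditions cancel term by term.

The notation is as follows. We write $[l]=\{1,\dots,l\}$, $u_S=(u_i)_{i\in S}$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. The symbols $\succ,\succeq$ denote the definite and semidefinite orders, and $|A|$ is a determinant. Vector inequalities are componentwise, and logarithms are natural. The law of $n$ independent $\mathcal N(0,Q)$ vectors in $\mathbb R^d$ is $\gamma_Q$, relative entropy is $\mathrm{KL}$, and

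$$\kappa(Q,K)=\tfrac1n\mathrm{KL}(\gamma_Q\|\gamma_K)=\tfrac12\left[\langle K^{-1},Q\rangle-d-\log|K^{-1}Q|\right].$$

A noise covariance may equal $\infty$. This value exceeds every matrix, and $(\Theta+\infty)^{-1}=0$.

## II. Problem Formulation and Main Results

### A. Problem Formulation

The source block $x^n=(x[1],\dots,x[n])$ has law $\gamma_K$, with $K\succ0$.

The receivers are the nodes of a finite rooted tree $V$. Its leaves are the descriptions $1,\dots,L$, and its root is not a leaf. A leaf may name one of its siblings, leaf or not, as its *base*, provided that following bases produces no cycle. Receiver $v$ gets a set $T_v$ of descriptions:

- An internal node gets all the leaves below it.
- A leaf gets its own description and everything that its base gets, if it has one.

Write $B_l=T_l\setminus\{l\}$. By induction along bases, each node's set lies in its parent's set, and $l\in T_v$ implies $T_l\subseteq T_v$.

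The system is a *cascade* if its internal nodes form a path $v_1,\dots,v_k$ ending at the root, and every leaf that is not a child of $v_1$ has a base. The following are cascades.

1. A star without bases. This is the problem with individual and central receivers of [3]–[5].
2. A star in which leaf 1 is the base of all other leaves. The receiver sets are $\{1\},\{1,2\},\dots,\{1,L\},[L]$.
3. Several stages, each with individual and central receivers, where every receiver also gets all earlier stages.

A code of length $n$ and rates $R=(R_1,\dots,R_L)\ge0$ has messages $C_l=f_l(x^n)$ taking at most $e^{nR_l}$ values, and reconstructions $\hat x_v^n$ computed from $C_{T_v}$. Its error matrices are

$$E_v=\frac1n\sum_{m=1}^n(x[m]-\hat x_v[m])(x[m]-\hat x_v[m])^t.$$

Fix matrices $D_v\succ0$. The code *succeeds* when $E_v\preceq D_v$ for all $v$. Let $p_n(R)$ be the supremum of the success probability under $\gamma_K$.

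For $Q\succ0$, the rate region $\mathcal R(Q)$ is the closure of the set of rates of codes satisfying $\mathbb E E_v\preceq D_v$ for all $v$ under $\gamma_Q$. For weights $\beta\ge0$, put $\rho_Q(\beta)=\inf_{R\in\mathcal R(Q)}\beta\cdot R$. The region is closed, convex and upward closed. Hence

$$\mathcal R(Q)=\{R\ge0:\ \beta\cdot R\ge\rho_Q(\beta)\text{ for all }\beta>0\}.\tag{1}$$

The bits of description $l$ can be carried by any description in $T_l$. This *rate transfer* gives

$$\rho_Q(\beta)=\rho_Q(\bar\beta),\qquad \bar\beta_l=\min_{i\in T_l}\beta_i.\tag{2}$$

A numbering of the descriptions is *admissible* if $B_l\subseteq[l-1]$ for all $l$. Since $i\in B_l$ implies $\bar\beta_i\ge\bar\beta_l$, some admissible numbering makes $\bar\beta$ nonincreasing.

### B. Gaussian Description Scheme

Fix an admissible numbering. A *Gaussian scheme for $Q$* is a centered Gaussian vector $(x,u_1,\dots,u_L)$ with nonsingular covariance and $x\sim\mathcal N(0,Q)$. Its rates and errors are

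$$r_l=I(u_l;x,u_{[l-1]}\mid u_{B_l}),\qquad \Theta_v=\operatorname{Cov}[x\mid u_{T_v}].$$

This is the scheme of [1] with superposition.

**Lemma 2.1.** If $\Theta_v\preceq D_v$ for all $v$, then $r\in\mathcal R(Q)$. Moreover, for every $\eta>0$ there are codes of rates $r+\eta\mathbf 1$ whose success probability under $\gamma_Q$ tends to one as $n\to\infty$.

*Proof.* See Appendix A.

### C. Optimal Weighted Sum Rate

**Theorem 2.2.** Consider any system of Section II-A, and let $Q\succ0$ and $\beta>0$. Choose an admissible numbering with $\bar\beta$ nonincreasing. Then

$$\rho_Q(\beta)=\min\sum_{l=1}^L\bar\beta_l\,I(u_l;x,u_{[l-1]}\mid u_{B_l}),\tag{3}$$

where the minimum is over Gaussian schemes for $Q$ with $u_l\in\mathbb R^d$ and $\Theta_v\preceq D_v$ for all $v$. Together with (1), this determines $\mathcal R(Q)$. The function $Q\mapsto\rho_Q(\beta)$ is lower semicontinuous.

*Proof.* See Section III.

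### D. Outer Bound and Strong Converse Exponent

Define

$$F(R)=\min\{\kappa(Q,K):\ Q\succ0,\ R\in\mathcal R(Q)\}.$$

The minimum is attained. Indeed, every sufficiently small $Q$ is feasible, $\kappa(\cdot,K)$ has compact sublevel sets, and the relation $R\in\mathcal R(Q)$ is closed by (1) and Theorem 2.2. In particular, $F(R)>0$ exactly when $R\notin\mathcal R(K)$.

**Theorem 2.3.** Consider a cascade, and let $R\ge0$.

(i) Let $n\ge1$, and let $\mu$ be any law of $x^n$. If a code of rates $R$ satisfies $\mathbb E_\mu E_v\preceq D_v$ for all $v$, then

$$\tfrac1n\mathrm{KL}(\mu\|\gamma_K)\ge F(R).$$

(ii) For every $n\ge1$, we have $p_n(R)\le e^{-nF(R)}$. Furthermore,

$$\lim_{n\to\infty}-\tfrac1n\log p_n(R)=F(R).$$

*Proof.* See Section IV.

Thus, among all sources that can be described at rates $R$, a memoryless Gaussian one is closest to the given source in relative entropy.

### E. Individual and Central Receivers

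Consider the star without bases, with root $0$, $L\ge2$ and $\beta_1\ge\dots\ge\beta_L>0$. Theorem 2.2 of [5] states that $2\rho_K(\beta)$ is at least the supremum of

$$
\begin{aligned}
&(\beta_1-\beta_2)\log\frac{|K|}{|D_1|}+\beta_2\log\frac{|K|}{|D_1+N_2|}+\sum_{l=2}^L\beta_l\log\frac{|K+N_l|}{|D_l+N_l|}\\
&\qquad+\beta_L\log\frac{|D_0+N_L|}{|D_0|}+\sum_{l=2}^{L-1}\chi_l
\end{aligned}\tag{4}
$$

over $N_2,\dots,N_L\succ0$, restricted as follows. If $\beta_l=\beta_{l+1}$, then $N_l=N_{l+1}$ and $\chi_l=0$. Otherwise $\beta_lN_l\prec\beta_{l+1}N_{l+1}$ and

$$\chi_l=\beta_l\log\frac{\beta_l^d|N_{l+1}-N_l|}{(\beta_l-\beta_{l+1})^d|N_{l+1}|}-\beta_{l+1}\log\frac{\beta_{l+1}^d|N_{l+1}-N_l|}{(\beta_l-\beta_{l+1})^d|N_l|}.$$

The vector Costa inequality used in [5] is needed there only for commuting matrices, where it is valid [16].

**Corollary 2.4.** If $D_l\preceq K$ for $l=1,\dots,L$, the supremum of (4) equals $2\rho_K(\beta)$.

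*Proof.* See Section V.

## III. Proof of Theorem 2.2

We first state an entropy comparison and the optimality conditions of the Gaussian scheme. The comparison allows a general source law, as Section IV will require.

Let $x^n\sim\mu$ with $\mathrm{KL}(\mu\|\gamma_K)<\infty$. Then $x^n$ has finite second moments and finite entropy. Let $y_N^n$ be $x^n$ plus independent noise of law $\gamma_N$. For a finite-valued function $C$ of $x^n$, put

$$g_C(N)=\tfrac2n h(y_N^n\mid C)-d\log(2\pi e).$$

An *interval* is a pair $I=(N,N')$ with $N\succ N'\succeq0$, where $N$ may be $\infty$. For $\Theta\succ0$, define

$$\psi_I(C)=g_C(N')-g_C(N),\qquad \phi_I(\Theta)=\log|\Theta+N'|-\log|\Theta+N|.$$

The subtracted terms are omitted when $N=\infty$. Note that

$$\nabla\phi_I(\Theta)=(\Theta+N')^{-1}-(\Theta+N)^{-1}\succ0.$$

**Lemma 3.1.** There are symmetric matrices $\mathcal H(C,\Theta,I)$ with the following properties.

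(i) $\psi_I(C)-\phi_I(\Theta)=\langle\nabla\phi_I(\Theta),\mathcal H(C,\Theta,I)\rangle$.

(ii) $\mathcal H(C,\Theta,I)$ is nondecreasing, in the semidefinite order, in both endpoints of $I$.

(iii) $\mathcal H(C,\Theta,I)\preceq E-\Theta$, where $E$ is the expected error matrix of any reconstruction from $C$.

(iv) Let $C^-$ be a function of $C^+$, let $\Theta^+\preceq\Theta^-$, and let $W\succeq0$ satisfy $W(\Theta^--\Theta^+)=0$. If $I=(\infty,N')$, then

$$\langle W,\mathcal H(C^+,\Theta^+,I)\rangle\le\langle W,\mathcal H(C^-,\Theta^-,I)\rangle.$$

(v) If $\mu=\gamma_\Theta$ and $C$ is constant, then $\mathcal H(C,\Theta,I)=0$.

*Proof.* See Appendix B.

Fix an admissible numbering and weights $\beta_1\ge\dots\ge\beta_L>0$. A *slot* is a pair $s=(v,l)$, where $v$ is on the path from leaf $l$ to the root, including both ends. It is a slot of node $v$ and of description $l$. The slots of a node are ordered by $l$. Put

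$$S_s^-=T_v\cap[l-1],\qquad S_s^+=T_v\cap[l],\qquad\Theta_s^\pm=\operatorname{Cov}[x\mid u_{S_s^\pm}].$$

These describe receiver $v$ just before and just after description $l$ arrives. At the last slot of $v$, we have $S_s^+=T_v$.

The *predecessor* $\pi(s)$ is the previous slot of $v$ if $v$ is internal, and the last slot of the base of $v$ if $v$ is a leaf. If no such slot exists, $s$ is *initial* and $S_s^-=\emptyset$. Otherwise $\pi(s)$ belongs to an earlier description, and $S_s^-=S_{\pi(s)}^+$.

For $\epsilon>0$, consider minimizing

$$\mathcal J=2\beta\cdot r-\epsilon\sum_v\log|D_v-\Theta_v|$$

over Gaussian schemes for $Q$ with $\dim u_l=2^{l-1}d$ and all $\Theta_v\prec D_v$. Set $\Lambda_s=\epsilon(D_v-\Theta_v)^{-1}$ at the last slot of each $v$, and $\Lambda_s=0$ elsewhere.

**Proposition 3.2.** There is a minimizer for which each slot has an interval $I_s=(N_s,N_s')$ and a matrix $W_s\succeq0$ with the following properties. Write

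$$G_s^\pm=\beta_l\nabla\phi_{I_s}(\Theta_s^\pm)-W_s\qquad\text{for }s=(v,l).$$

(a) We have $N_s=\infty$ at leaves and $N_s'=0$ at the root. If $p$ is the parent of $v$, then $N'_{(v,l)}=N_{(p,l)}$.

(b) We have $W_s=0$ at internal nodes, $W_s(\Theta_s^--\Theta_s^+)=0$, and $G_s^\pm\succeq0$. If $W_{(l,l)}\succ0$, then $\Theta_s^+=\Theta_s^-$ at every slot of description $l$.

(c) $G_s^+=\Lambda_s+\sum_{t:\pi(t)=s}G_t^-$.

(d) $2r_l=\sum_s[\phi_{I_s}(\Theta_s^-)-\phi_{I_s}(\Theta_s^+)]$, summed over the slots of description $l$.

(e) If $\pi(t)=s$, then $N_t\succeq N_s$ and $N_t'\succeq N_s'$.

The same rates and errors are attained by a scheme with all $u_l\in\mathbb R^d$. If $Q$ is also optimized, with objective $2\kappa(Q,K)+\mathcal J$, there is a minimizer satisfying (a)–(e) and

$$Q^{-1}=K^{-1}+\sum_{t\text{ initial}}G_t^-.\tag{5}$$

*Proof.* See Appendix C.

We now compare this minimizer with any code of rates $R$ satisfying $\mathbb E_\mu E_v\preceq D_v$ for all $v$. Regard $y_\infty^n$ as a constant. The sets $S_s^-$ increase along the path from leaf $l$ to the root. By (a), and because conditioning reduces entropy,

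$$
\begin{aligned}
nR_l\ge H(C_l\mid C_{B_l})
&\ge\sum_s\left[H(C_l\mid C_{S_s^-},y^n_{N_s})-H(C_l\mid C_{S_s^-},y^n_{N_s'})\right]\\
&=\frac n2\sum_s\left[\psi_{I_s}(C_{S_s^-})-\psi_{I_s}(C_{S_s^+})\right].
\end{aligned}
$$

The sums run over the slots of description $l$.

Put $\mathcal H_s^\pm=\mathcal H(C_{S_s^\pm},\Theta_s^\pm,I_s)$. Subtract (d), apply Lemma 3.1(i), and sum over $l$ with weights $\beta_l$:

$$
\begin{aligned}
2\beta\cdot(R-r)&\ge\sum_s\left[\langle G_s^-+W_s,\mathcal H_s^-\rangle-\langle G_s^++W_s,\mathcal H_s^+\rangle\right]\\
&\ge\sum_s\left[\langle G_s^-,\mathcal H_s^-\rangle-\langle G_s^+,\mathcal H_s^+\rangle\right].
\end{aligned}
$$

The second step is Lemma 3.1(iv), which applies because $W_s$ can be nonzero only when $N_s=\infty$.

If $\pi(t)=s$, then $\mathcal H_t^-$ and $\mathcal H_s^+$ involve the same messages and the same reference matrix. Property (e) and Lemma 3.1(ii) therefore give $\mathcal H_t^-\succeq\mathcal H_s^+$. At the last slot of $v$, Lemma 3.1(iii) gives

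$$\langle\Lambda_s,\mathcal H_s^+\rangle\le\langle\Lambda_s,D_v-\Theta_v\rangle=\epsilon d.$$

Substituting (c) and using $G_t^-\succeq0$, we obtain

$$2\beta\cdot(R-r)\ge\sum_{t\text{ initial}}\langle G_t^-,\mathcal H_t^-\rangle-\epsilon d\,\#V.\tag{6}$$

Take $\mu=\gamma_Q$. The sum in (6) vanishes by Lemma 3.1(v). Letting $\epsilon\to0$ shows that no code has a smaller weighted sum rate than the infimum over the schemes in (3). Lemma 2.1 gives the reverse inequality, and (2) extends the result to all positive weights.

Finally, schemes in normal form with bounded rates and $Q$ in a compact set form a compact family (Appendix C-A). The constraints $\Theta_v\preceq D_v$ are closed. This gives both attainment and lower semicontinuity in $Q$. ∎

## IV. Proof of Theorem 2.3

Choose $Q_0\succ0$ with $Q_0\prec D_v$ for all $v$. The set

$$\mathcal Q=\{Q\succ0:\kappa(Q,K)\le\kappa(Q_0,K)+1\}$$

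is compact. Fix $c\in(0,1)$ such that $Q\succ cK$ on $\mathcal Q$, and put $\lambda=1-c$. For $\beta\ge0$, let

$$\Phi(\beta)=\inf_{Q\succ0}[\kappa(Q,K)+\rho_Q(\beta)].$$

Since $\rho_{Q_0}=0$, we have $0\le\Phi\le\kappa(Q_0,K)$.

We first prove a weighted outer bound with a remainder term. The remainder will allow us to choose one covariance for all weights.

**Proposition 4.1.** For a cascade and each $\beta\ge0$, there is $Q_\beta\in\mathcal Q$ with the following property. If $\mathrm{KL}(\mu\|\gamma_K)<\infty$ and a code of any length $n$ and rates $R$ satisfies $\mathbb E_\mu E_v\preceq D_v$ for all $v$, then

$$\tfrac1n\mathrm{KL}(\mu\|\gamma_K)+\beta\cdot R\ge\Phi(\beta)+\tfrac cn\mathrm{KL}(\mu\|\gamma_{Q_\beta}).\tag{7}$$

*Proof.* Suppose first that $\beta>0$. Number the descriptions admissibly with $\bar\beta$ nonincreasing. Apply Proposition 3.2, with $Q$ optimized, to the weights $\beta_l'=\min\{\bar\beta_l,\lambda\}$.

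Comparison with the pure-noise scheme for $Q_0$ shows that $Q\in\mathcal Q$ for small $\epsilon$. Thus $\Lambda_*=K^{-1}-cQ^{-1}\succ0$, and (5) becomes

$$\lambda Q^{-1}=\Lambda_*+\sum_{t\text{ initial}}G_t^-.\tag{8}$$

*Step 1: descriptions of weight $\lambda$ are unused.* These descriptions come first in the numbering. Let $\beta_l'=\lambda$. Let $\mathcal A$ consist of the slots of earlier descriptions, and $\mathcal B$ of the slots of description $l$.

Assume inductively that $\Theta_s^\pm=Q$ on $\mathcal A$. Then $G_s^+=G_s^-$ on $\mathcal A$, and $\Theta_s^-=Q$ on $\mathcal B$. Every slot of $\mathcal A\cup\mathcal B$ is initial or has its predecessor in $\mathcal A$. Hence (b) and (c) give

$$\sum_{t\in\mathcal A\cup\mathcal B}G_t^-\preceq\sum_{t\text{ initial}}G_t^-+\sum_{s\in\mathcal A}G_s^+.$$

The sums over $\mathcal A$ cancel, and the sum over $\mathcal B$ telescopes to $\lambda Q^{-1}-W_{(l,l)}$. By (8), $W_{(l,l)}\succeq\Lambda_*\succ0$. Property (b) continues the induction, and (d) gives $r_l=0$. Consequently,

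$$\kappa(Q,K)+\beta'\cdot r=\kappa(Q,K)+\bar\beta\cdot r\ge\Phi(\beta).\tag{9}$$

*Step 2: the initial slots.* Here we use the cascade assumption. Let $t_j$ be the first slot of $v_j$. Every initial slot other than $t_1,\dots,t_k$ belongs to a leaf whose parent is $v_1$.

Set $M_0=\infty$ and $M_{k+1}=0$, and define $M_1,\dots,M_k$ by

$$\lambda(Q+M_j)^{-1}=\lambda Q^{-1}-\sum_{i\ge j}G_{t_i}^-.$$

The right side is positive definite by (8). Since $G_{t_j}^-\succ0$, each $\tilde I_j=(M_j,M_{j+1})$ is an interval. We have

$$\lambda\nabla\phi_{\tilde I_j}(Q)=G_{t_j}^-\quad(j\ge1),\qquad
\lambda\nabla\phi_{\tilde I_0}(Q)=\Lambda_*+\sum_{t\text{ initial, at a leaf}}G_t^-.\tag{10}$$

We claim that every slot $s$ of $v_j$ satisfies $N_s\succeq M_j$ and $N_s'\succeq M_{j+1}$. Argue downward from the root. The second inequality follows from (a) and the claim for $v_{j+1}$, or is trivial if $j=k$. Writing $t_j=(v_j,m)$ and using $\beta_m'\le\lambda$,

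$$(Q+N_{t_j})^{-1}=(Q+N_{t_j}')^{-1}-\frac{G_{t_j}^-}{\beta_m'}\preceq(Q+M_{j+1})^{-1}-\frac{G_{t_j}^-}{\lambda}=(Q+M_j)^{-1}.$$

This proves the first inequality at $t_j$, and (e) extends it to the later slots. It follows also that the initial leaf slots have $N_t'\succeq M_1$.

Let $\emptyset$ denote a constant message. Put $\delta=g_\emptyset(0)-\log|Q|$ and $\Sigma=\frac1n\sum_m\mathbb E_\mu x[m]x[m]^t$, the expected error of the zero reconstruction. Lemma 3.1(i)–(iii), (10) and the claim give

$$\lambda\delta=\sum_{j=0}^k\langle\lambda\nabla\phi_{\tilde I_j}(Q),\mathcal H(\emptyset,Q,\tilde I_j)\rangle
\le\sum_{t\text{ initial}}\langle G_t^-,\mathcal H_t^-\rangle+\langle\Lambda_*,\Sigma-Q\rangle.\tag{11}$$

*Step 3: combining the bounds.* Expanding the Gaussian densities yields

$$\tfrac2n\left[\mathrm{KL}(\mu\|\gamma_K)-c\,\mathrm{KL}(\mu\|\gamma_Q)\right]=2\kappa(Q,K)-\lambda\delta+\langle\Lambda_*,\Sigma-Q\rangle.$$

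Add (6), with weights $\beta'$, and use (9), (11) and $\beta\ge\beta'$. This proves (7) with $Q$ in place of $Q_\beta$ and an error of $\epsilon d\,\#V/2$.

The matrix $Q$ does not depend on $n$, $\mu$ or the code. Let $\epsilon\to0$ along a sequence on which $Q$ converges, and call the limit $Q_\beta$.

For general $\beta\ge0$, apply the result to $\beta+\eta\mathbf1$. Use $\Phi(\beta+\eta\mathbf1)\ge\Phi(\beta)$ and take another convergent subsequence as $\eta\to0$. ∎

**Proof of part (i).** We may assume that the relative entropy is finite. Suppose first that $R>0$. The function $\Phi$ is bounded, and it is upper semicontinuous as an infimum of affine functions. Hence $\Phi(\beta)-\beta\cdot R$ attains its maximum $F^*$ at some $\beta^*\ge0$. By (7),

$$\tfrac1n\mathrm{KL}(\mu\|\gamma_K)\ge F^*.$$

It remains to prove $F^*\ge F(R)$. Put $Q^*=Q_{\beta^*}$ and

$$f(Q,\beta)=\kappa(Q,K)+\rho_Q(\beta)-\beta\cdot R.$$

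This function is concave in $\beta$. Applying (7) to the source $\gamma_Q$ and taking the infimum over codes gives

$$f(Q,\beta^*)\ge F^*+c\,\kappa(Q,Q^*)\qquad\text{for all }Q\succ0.$$

Fix $\beta>0$. For $0<\tau<1$, choose $Q_\tau$ with $f(Q_\tau,(1-\tau)\beta^*+\tau\beta)\le F^*+\tau^2$. Concavity and the last display imply

$$f(Q_\tau,\beta)+\frac{c(1-\tau)}{\tau}\,\kappa(Q_\tau,Q^*)\le F^*+\tau.$$

Since $f(Q_\tau,\beta)\ge-\beta\cdot R$, it follows that $Q_\tau\to Q^*$ as $\tau\to0$. Lower semicontinuity now gives

$$\kappa(Q^*,K)+\rho_{Q^*}(\beta)-\beta\cdot R\le F^*\qquad\text{for all }\beta>0.$$

Scaling $\beta$ to infinity and using (1) shows that $R\in\mathcal R(Q^*)$. Scaling it to zero shows that $\kappa(Q^*,K)\le F^*$. Hence $F(R)\le F^*$.

If $R$ has zero entries, apply the result to $R+\eta\mathbf1$. Compactness of $\mathcal Q$ and closedness of the relation $R\in\mathcal R(Q)$ give $F(R)\le\liminf_{\eta\to0}F(R+\eta\mathbf1)$. ∎

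**Proof of part (ii).** Suppose that a code succeeds with probability $p>0$. Let $\mu$ be $\gamma_K$ conditioned on success. Then $\mathbb E_\mu E_v\preceq D_v$ and $\mathrm{KL}(\mu\|\gamma_K)=-\log p$. Part (i) gives $p\le e^{-nF(R)}$.

For the reverse bound, let $Q$ attain $F(R)$. Call $R'\ge0$ *reliable* if, for every $\eta>0$, there are codes of rates $R'+\eta\mathbf1$ whose success probability under $\gamma_Q$ tends to one. The reliable vectors form a closed, convex, upward closed set that is stable under rate transfer. By Lemma 2.1 and Theorem 2.2, its minimum weighted sum rates are at most $\rho_Q$. It therefore contains $\mathcal R(Q)$, and hence $R$.

Take such codes at rates $R+\eta\mathbf1$. Under $\gamma_Q$, the quantity $\frac1n\log(d\gamma_Q/d\gamma_K)$ tends to $\kappa(Q,K)$ in probability. The same codes thus succeed under $\gamma_K$ with probability at least $e^{-n(F(R)+o(1))}$.

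Split the $l$th message set into at most $3e^{n\eta}$ groups of size at most $e^{nR_l}$. Keep the $L$-tuple of groups carrying the largest success probability. This gives a code of rates $R$ and loses a factor of at most $(3e^{n\eta})^L$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

## V. Proof of Corollary 2.4

Apply Proposition 3.2 with $Q=K$. Write $N_l=N_{(0,l)}$, $X_l=\Theta^+_{(0,l)}$ and $W_l=W_{(l,l)}$, and put $\Lambda_v=\epsilon(D_v-\Theta_v)^{-1}$. Then $X_1=\Theta_1$ and $X_L=\Theta_0$.

For $l<L$, property (c) at slot $(0,l)$ reads

$$\beta_l[X_l^{-1}-(X_l+N_l)^{-1}]=\beta_{l+1}[X_l^{-1}-(X_l+N_{l+1})^{-1}].$$

Inverting both sides gives

$$(\beta_l-\beta_{l+1})X_l^{-1}=\beta_{l+1}N_l^{-1}-\beta_lN_{l+1}^{-1}.$$

Thus $N_2,\dots,N_L$ satisfy the restrictions in (4), and substitution shows that

$$\chi_l=\beta_l\log|I+N_lX_l^{-1}|-\beta_{l+1}\log|I+N_{l+1}X_l^{-1}|.$$

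By (d), $2r_1=\log(|K|/|\Theta_1|)$, and for $l\ge2$,

$$2r_l=\log\frac{|K+N_l|}{|\Theta_l+N_l|}+\log\frac{|I+N_lX_l^{-1}|}{|I+N_lX_{l-1}^{-1}|}.$$

Therefore (4), with each $D_v$ replaced by $\Theta_v$, equals $2\beta\cdot r$.

Expression (4) is convex in the distortion matrices, because $-\log|D|$ and $\log(|D+N|/|D|)$ are convex for $D,N\succ0$ [17]. By (c), its gradient at $(\Theta_v)$ is $-\Lambda_0$ in the central matrix and $-(\Lambda_l+W_l)$ in the $l$th side matrix. For $l=1$, this follows by adding (c) at slots $(1,1)$ and $(0,1)$. Finally, (b) gives

$$\langle W_l,D_l-\Theta_l\rangle=\langle W_l,D_l-K\rangle\le0.$$

The tangent inequality now shows that (4) is at least $2\beta\cdot r-\epsilon d(L+1)$. Since $\beta\cdot r\ge\rho_K(\beta)$, letting $\epsilon\to0$ and using the bound of [5] proves the corollary. ∎

## VI. Conclusion

For vector Gaussian multiple descriptions with individual and central receivers, and for all cascades, we have bounded the success probability at every block length and shown that the resulting exponent is exact. We have also determined the rate region for trees in which descriptions may refine siblings.

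The cascade assumption enters only in Step 2 of Proposition 4.1. We have not proved the exponent formula for the other trees covered by Theorem 2.2, and we make no claim for arbitrary families of receivers.

## Appendix A: Proof of Lemma 2.1

Append to each $u_l$ a weak observation $ax+z_l$, with fresh standard Gaussian noise. This strictly reduces every $\Theta_v$, and the change in the rates vanishes as $a\to0$. We may therefore assume $\Theta_v\prec D_v'\prec D_v$ for some matrices $D_v'$.

We use standard rejection sampling, one description at a time. Write $\omega=(x,u_{[l-1]})$. Shared randomness supplies $\lfloor e^{n(r_l+\eta)}\rfloor$ independent candidates of law $p(u_l^n\mid u_{B_l}^n)$. Each is a linear function of $u_{B_l}^n$ plus shared noise. The encoder accepts a candidate with probability

$$\min\left\{1,\ e^{-n(r_l+\eta/2)}\frac{p(u_l^n\mid\omega^n)}{p(u_l^n\mid u_{B_l}^n)}\right\}$$

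and sends the first accepted index, or an arbitrary index if none is accepted.

Under the target law, the normalized logarithm of this density ratio tends to $r_l$. The truncation at one therefore removes a vanishing amount of target probability, and some candidate is accepted with probability tending to one. Inductively, the joint law of the source and the selected sequences is within $o(1)$ in total variation of the i.i.d. target law.

Since $l\in T_v$ implies $B_l\subseteq T_v$, receiver $v$ recovers $u_{T_v}^n$. It applies the linear least-squares estimator. The law of large numbers gives $E_v\preceq D_v'$ for all $v$, with probability tending to one. Fix all the randomness at a value that is at least as good as the average.

For expected distortion, reserve one index in each description to signal failure, in which case all receivers output zero. Failure contributes $o(1)$ to the expected error, by the Cauchy–Schwarz inequality. Hence $\mathbb E E_v\preceq D_v$ for large $n$. ∎

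## Appendix B: Proof of Lemma 3.1

For finite $N\succ0$, let $\sigma_m=\nabla_{y[m]}\log p(y_N^n\mid C)$ be the conditional score. Put

$$J_C(N)=\frac1n\sum_m\mathbb E\,\sigma_m\sigma_m^t,\qquad \Xi(N)=(\Theta+N)-(\Theta+N)J_C(N)(\Theta+N).$$

The matrix de Bruijn identity [18], applied conditionally on $C$, states that $\nabla g_C(N)=J_C(N)$. We need three further facts.

First, $J_{C^+}\succeq J_{C^-}$ when $C^-$ is a function of $C^+$. Indeed, the score given $C^-$ is a conditional expectation of the score given $C^+$.

Second, $\Xi$ is nondecreasing in $N$. Add independent noise $z^n$ of law $\gamma_\Delta$ to $y_N^n$, where $\Delta\succeq0$, and let $\sigma_m'$ be the new score. Given the new observation and $C$, the conditional means of $\sigma_m$ and $z[m]$ are $\sigma_m'$ and $-\Delta\sigma_m'$. Thus $(\Theta+N+\Delta)\sigma_m'$ is a conditional mean of $(\Theta+N)\sigma_m-z[m]$. Taking second moments gives

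$$(\Theta+N+\Delta)J_C(N+\Delta)(\Theta+N+\Delta)\preceq(\Theta+N)J_C(N)(\Theta+N)+\Delta.$$

This is $\Xi(N+\Delta)\succeq\Xi(N)$.

Third, $\Xi(N)\preceq E-\Theta$. Let $e_m=y_N[m]-\hat x[m]$. Integration by parts gives $\mathbb E\,\sigma_me_m^t=-I$. The average second moment of $e_m+(\Theta+N)\sigma_m$ is therefore $E-\Theta-\Xi(N)$, which must be positive semidefinite.

For $I=(N,N')$ and $0<\tau<1$, define $N_\tau\succ0$ by

$$(\Theta+N_\tau)^{-1}=(1-\tau)(\Theta+N)^{-1}+\tau(\Theta+N')^{-1},$$

and set

$$\mathcal H(C,\Theta,I)=\int_0^1\Xi(N_\tau)\,d\tau.$$

Since $\dot N_\tau=-(\Theta+N_\tau)\nabla\phi_I(\Theta)(\Theta+N_\tau)$, de Bruijn's identity gives

$$\frac{d}{d\tau}\left[g_C(N_\tau)-\log|\Theta+N_\tau|\right]=\langle\nabla\phi_I(\Theta),\Xi(N_\tau)\rangle.\tag{12}$$

If $N=\infty$, the bracket tends to zero as $\tau\to0$, because $\log|N_\tau|\le g_C(N_\tau)\le\log|E+N_\tau|$.

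If $N'=0$, then $g_C(N_\tau)\to g_C(0)$ as $\tau\to1$. One direction holds because independent noise increases entropy. The other follows from weak lower semicontinuity of relative entropy and convergence of second moments.

The right side of (12) thus has a finite integral. Since $E-\Theta-\Xi\succeq0$ and $\nabla\phi_I(\Theta)\succ0$, the matrix integral converges absolutely. This proves (i).

The point $N_\tau$ is nondecreasing in both endpoints, so the second fact gives (ii). The third fact gives (iii). Under the hypothesis of (v), $J_C(N)=(\Theta+N)^{-1}$, so $\Xi=0$.

For (iv), the two paths are $N_\tau^\pm=N'/\tau+(1/\tau-1)\Theta^\pm$. Hence $N_\tau^+\preceq N_\tau^-$, and

$$\langle W,\Xi^+(N_\tau^+)\rangle\le\langle W,\Xi^+(N_\tau^-)\rangle\le\langle W,\Xi^-(N_\tau^-)\rangle.$$

The last step uses $W(\Theta^++N_\tau^-)=W(\Theta^-+N_\tau^-)$ and $J_{C^+}\succeq J_{C^-}$. Integrating proves (iv). ∎

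## Appendix C: Proof of Proposition 3.2

### A. Normal Form and Existence

Subtract from each $u_l$ its conditional mean given $u_{B_l}$, and apply an invertible linear map, so that

$$u_l=P_l\omega_l+z_l,\qquad\omega_l=(x,u_{[l-1]}).$$

Here $z_l$ is standard Gaussian and independent of $\omega_l$, and $u_l$ is independent of $u_{B_l}$. This *normal form* preserves all rates and errors.

In normal form, $\operatorname{Cov}[u_l]\succeq I$, $2r_l=\log|\operatorname{Cov}[u_l]|$, and the joint covariance has determinant $|Q|$. Fix the dimensions, bound the rates, and keep $Q$ in a compact set of positive definite matrices. The joint covariances then form a compact set of nonsingular matrices, on which rates and errors are continuous.

The barrier term in $\mathcal J$ is bounded below and diverges at the boundary. Sufficiently precise descriptions are strictly feasible. Hence a minimizer exists, also when $Q$ is optimized. Fix one in normal form.

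### B. Layered Descriptions

Let $S_0\subseteq\dots\subseteq S_k$ index variables of a Gaussian scheme. Let $N_1,\dots,N_k\succ0$ and $N_{k+1}=0$, and let $y_j$ be $x$ plus independent Gaussian noise of covariance $N_j$. Write $\hat x_j$ and $\Theta_j^-$ for the conditional mean and covariance of $x$ given $u_{S_j}$. Set $\hat x_{k+1}=x$ and $\Theta_{k+1}^-=0$.

**Lemma C.1.** For each matrix $\Gamma$ with $d$ columns, exactly one linear function $\zeta$ of $(x,u_{S_k})$ has the following properties:

- It is independent of $u_{S_0}$, and $\operatorname{Cov}(\zeta,x)=\Gamma$.
- For $1\le j\le k$, it is independent of $u_{S_j}$ given $(u_{S_{j-1}},y_j)$.

With $\Gamma_0=\Gamma$, this function is

$$\zeta=\sum_{j=1}^{k+1}A_j(\hat x_j-\hat x_{j-1}),\quad A_j=\Gamma_{j-1}(\Theta_{j-1}^-+N_j)^{-1},\quad\Gamma_j=A_j(\Theta_j^-+N_j).\tag{13}$$

*Proof.* For any linear $\zeta$, put $\zeta_i=\mathbb E[\zeta\mid u_{S_i}]$ and $\Gamma_i=\operatorname{Cov}(\zeta,x\mid u_{S_i})$. Then

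$$\mathbb E[\zeta\mid u_{S_i},y_j]=\zeta_i+\Gamma_i(\Theta_i^-+N_j)^{-1}(y_j-\hat x_i).$$

The $j$th conditional independence holds exactly when these expressions agree for $i=j-1$ and $i=j$. This means that they have a common coefficient $A_j$ of $y_j$, and that $\zeta_j-\zeta_{j-1}=A_j(\hat x_j-\hat x_{j-1})$. Also, $\zeta-\zeta_k=\Gamma_k(\Theta_k^-)^{-1}(x-\hat x_k)$. This forces (13).

Conversely, (13) gives $\Gamma_{j-1}-\Gamma_j=A_j(\Theta_{j-1}^--\Theta_j^-)$. The increments $\hat x_j-\hat x_{j-1}$ are orthogonal, so the conditional cross-covariances of $\zeta$ are indeed the $\Gamma_j$ of (13). The criterion above is therefore met. ∎

Now take $S_0=B_l,\dots,S_k=[l-1]$ to be the sets $S_s^-$ along the path of description $l$. Call $u_l=\zeta+z_l$, with fresh standard noise, a *layered description* with parameters $(\Gamma,N_1,\dots,N_k)$. Put $N_0=\infty$, $I_j=(N_j,N_{j+1})$ and $\Theta_j^+=\operatorname{Cov}[x\mid u_{S_j},u_l]$, and let $y_0$ be constant.

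The conditional independences make the following sum telescope:

$$2r_l=2\sum_{j=0}^k\left[h(u_l\mid u_{S_j},y_j)-h(u_l\mid u_{S_j},y_{j+1})\right]=\sum_{j=0}^k\left[\phi_{I_j}(\Theta_j^-)-\phi_{I_j}(\Theta_j^+)\right].\tag{14}$$

We also have

$$\Theta_0^--\Theta_0^+=\Gamma^t\operatorname{Cov}[u_l]^{-1}\Gamma.\tag{15}$$

A layered description with fixed parameters can be formed after any earlier descriptions. By (13), its errors $\Theta_j^+$ are smooth functions of $\Theta_0^-,\dots,\Theta_k^-$.

Finally, $\zeta=\Gamma w$ for a vector $w\in\mathbb R^d$ that does not depend on $\Gamma$. Replacing $\Gamma$ by $(\Gamma^t\Gamma)^{1/2}$ therefore preserves the rate and the errors, and reduces the dimension to $d$.

### C. Backward Induction

We show, for $l=L,\dots,1$, that $u_l$ is layered with $\Gamma W_{(l,l)}=0$, and that (a)–(d) hold at its slots. Assume this for all descriptions after $l$.

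*The first variation.* Perturb $u_l$, and form the later descriptions again with their parameters fixed. Identities (14) and (15) hold throughout the perturbation. In particular, $W_s(\Theta_s^--\Theta_s^+)$ remains zero at the later slots. For $m>l$, this gives

$$2\beta_m\dot r_m=\sum_{s\text{ of description }m}\left[\langle G_s^-,\dot\Theta_s^-\rangle-\langle G_s^+,\dot\Theta_s^+\rangle\right].$$

The barrier contributes $\sum_s\langle\Lambda_s,\dot\Theta_s^+\rangle$. By (c), all terms containing $\dot\Theta_s^+$ for a later slot cancel.

Index the slots of description $l$ by $j=0,\dots,k$, starting at the leaf. Let $G_j$ be the right side of (c) at slot $j$, which is already defined. Then

$$\dot{\mathcal J}=2\beta_l\dot r_l+\sum_{j=0}^k\langle G_j,\dot\Theta_j^+\rangle.$$

Each $G_j$ is positive definite. Either the slot is the last of its node, so that $\Lambda_s\succ0$, or the next slot $t$ of that node has $W_t=0$ and $G_t^-\succ0$.

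Write $u_l=P\omega+z$. The rate $r_l$ and the errors $\Theta_j^+$ depend smoothly on $P^tP$ alone. By the choice of dimensions, $P$ is square, so every positive semidefinite value of $P^tP$ is available.

Changing $P^tP$ to $P^tP+\tau aa^t$ with $\tau>0$ amounts to adding an observation of $\zeta=a^t\omega$ at precision $\tau$. Write $S_j^+=S_j\cup\{l\}$, and let $f_j=\operatorname{Cov}(\zeta,x\mid u_{S_j^+})$, a row vector. At $\tau=0$,

$$2\dot r_l=\operatorname{Var}[\zeta\mid u_{S_0^+}],\qquad\dot\Theta_j^+=-f_j^tf_j.$$

Optimality therefore implies

$$q(\zeta):=\beta_l\operatorname{Var}[\zeta\mid u_{S_0^+}]-\sum_{j=0}^kf_jG_jf_j^t\ge0.\tag{16}$$

Adding a linear function of $u_l$ does not change $q$, so (16) holds for every linear function of $(\omega,u_l)$. Equality holds for each component of $P\omega$, because small negative $\tau$ is then also allowed.

*The noise covariances.* Start with $N_{k+1}=0$. Suppose that $N_k,\dots,N_{j+1}$ have been chosen so that

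$$\beta_l\left[(\Theta_i^++N_{i+1})^{-1}-(\Theta_i^++N_i)^{-1}\right]=G_i\tag{17}$$

for $j<i\le k$. For these $i$, put

$$e_i(\zeta)=\operatorname{Var}[\zeta\mid u_{S_{i-1}^+},y_i]-\operatorname{Var}[\zeta\mid u_{S_i^+},y_i]\ge0.$$

Given $u_{S_i^+}$, observing $x$ in noise of covariance $N$ lowers the variance of $\zeta$ by $f_i(\Theta_i^++N)^{-1}f_i^t$. Moreover, $\zeta$ is a function of $(x,u_{S_k^+})$. Telescoping gives

$$\beta_l\operatorname{Var}[\zeta\mid u_{S_j^+}]=\beta_lf_j(\Theta_j^++N_{j+1})^{-1}f_j^t+\sum_{i>j}\left[f_iG_if_i^t+\beta_le_i(\zeta)\right].\tag{18}$$

Let $f$ be any row vector. Apply Lemma C.1 to $S_j^+\subseteq\dots\subseteq S_k^+$, with noises $N_{j+1},\dots,N_k$ and $\Gamma=f$. The resulting $\zeta$ is independent of $u_{S_j^+}$, has $f_i=f$ for $i\le j$, and has $e_i(\zeta)=0$ for $i>j$. Equations (16) and (18) yield

$$\beta_l(\Theta_j^++N_{j+1})^{-1}\succeq\sum_{i\le j}G_i.$$

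For $j\ge1$, since $G_0,G_j\succ0$, equation (17) with $i=j$ now defines a finite $N_j\succ N_{j+1}$. For $j=0$, we obtain

$$W:=\beta_l(\Theta_0^++N_1)^{-1}-G_0\succeq0.$$

Take $W_{(l,l)}=W$, and zero at the other slots of $l$. This establishes (a) and (c).

*The form of $u_l$.* Equation (18) with $j=0$ gives

$$q(\zeta)=f_0Wf_0^t+\beta_l\sum_{i=1}^ke_i(\zeta).$$

All terms are nonnegative, so all vanish for each component of $P\omega=u_l-z$.

If $b$ is either $(u_{S_{i-1}},y_i)$ or $(u_{S_i},y_i)$, then

$$\operatorname{Cov}[P\omega\mid b,u_l]=\operatorname{Cov}[z\mid b,u_l]=I-\operatorname{Cov}[u_l\mid b]^{-1}.$$

These two matrices are ordered, and they have equal traces because the $e_i$ vanish. They are therefore equal. Hence $u_l$, and so also $P\omega$, is independent of $u_{S_i}$ given $(u_{S_{i-1}},y_i)$.

By the normal form and uniqueness in Lemma C.1, $u_l$ is layered with $\Gamma=\operatorname{Cov}(u_l,x)$. Property (d) is then (14).

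The rows $f_0$ for the components of $P\omega$ form the matrix $\operatorname{Cov}[u_l]^{-1}\Gamma$. Thus $\Gamma W=0$, and (15) gives $W(\Theta_0^--\Theta_0^+)=0$. If $W\succ0$, then $\Gamma=0$ and $u_l$ is pure noise. Finally, $G_0\succeq0$ implies

$$W^{1/2}(\Theta_0^-+N_1)W^{1/2}=W^{1/2}(\Theta_0^++N_1)W^{1/2}\preceq\beta_lI.$$

This is equivalent to $G^-_{(l,l)}\succeq0$. Property (b) follows, and the induction is complete.

### D. Ordering and the Source Covariance

We prove (e) for internal nodes by induction from the root. Let $s=(v,l)$ and $t=(v,m)$ be consecutive slots. By (a) and the result for the parent, $N_t'\succeq N_s'$. At the root, both are zero.

Since $s$ is not the last slot of $v$, its only successor is $t$, and (c) gives $G_t^-=G_s^+$. Put $\Theta=\Theta_s^+=\Theta_t^-$. As $\beta_m\le\beta_l$,

$$(\Theta+N_t)^{-1}=(\Theta+N_t')^{-1}-\frac{G_s^+}{\beta_m}\preceq(\Theta+N_s')^{-1}-\frac{G_s^+}{\beta_l}=(\Theta+N_s)^{-1}.$$

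Hence $N_t\succeq N_s$.

Next let $t=(m,m)$ be a leaf slot with predecessor $s=(v,l)$. Then $N_t=\infty$. The leaf and its base have the same parent $p$, and $l<m$. Therefore

$$N_t'=N_{(p,m)}\succeq N_{(p,l)}=N_s'.$$

This proves (e).

If $Q$ is also optimized, perturb it in any symmetric direction and form all descriptions again with fixed parameters. The same cancellation by (c) leaves the derivative

$$\Big\langle K^{-1}-Q^{-1}+\sum_{t\text{ initial}}G_t^-,\ \dot Q\Big\rangle.$$

It must vanish for every $\dot Q$, which proves (5). ∎

## References

[1] A. El Gamal and T. M. Cover, "Achievable rates for multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[2] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[3] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

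[4] J. Chen, "Rate region of Gaussian multiple description coding with individual and central distortion constraints," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] G. Zhang, W. B. Kleijn, and J. Østergaard, "Bounding the rate region of vector Gaussian multiple descriptions with individual and central receivers," arXiv:1006.2996.

[6] L. Song, J. Chen, J. Wang, and T. Liu, "Gaussian robust sequential and predictive coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] Y. Xu, J. Chen, and Q. Wang, "The sum rate of vector Gaussian multiple description coding with tree-structured covariance distortion constraints," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] C. Tian, J. Chen, and S. N. Diggavi, "Multiuser successive refinement and multiple description coding," arXiv:0707.4133.

[9] L. Zhou, "Second-order asymptotics for Gaussian multiple descriptions," arXiv:2612.42492.

[10] R. Zamir, "Gaussian codes and Shannon bounds for multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

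[11] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[12] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[14] Y. Xu, X. Guang, J. Lu, and J. Chen, "Vector Gaussian successive refinement with degraded side information," arXiv:2002.07324.

[15] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[16] T. A. Courtade, G. Han, and Y. Wu, "Counterexample to the vector generalization of Costa's entropy power inequality, and partial resolution," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

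[17] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[18] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
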